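# High-order optimality along arcs: where it agrees with the Taylor-model test in convexly-constrained optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A critical point of order $q$ of a smooth function on a closed convex set may be defined by excluding feasible descent arcs, or by requiring that the Taylor model decrease by only $o(\Delta^q)$ in a ball of radius $\Delta$. The second property is known to imply the first. The order at which the converse first fails is determined for all feasible sets of dimension at least three that satisfy either the constant-rank condition or a conic nondegeneracy condition covering second-order cone and semidefinite constraints. The converse holds up to order five if the tangent cone is a subspace, up to order four if it is any other polyhedral cone, and up to order three otherwise. In each case it fails at the next order. Strict feasibility of a smooth conic constraint guarantees order two, convexity alone guarantees order one, and neither guarantee can be improved. Within these ranges, arcs give a formula for the limiting criticality measure and no-gap optimality conditions. One order later, examples show that every descent arc may have an order exponential in the dimension, or, for general convex sets, that none may exist.

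## 1 Introduction

Stationary points at which the second-order test is inconclusive have received renewed attention since algorithms were shown to reach approximate critical points of order three [1], and then of any order [7], in a bounded number of evaluations. Cartis, Gould and Toint [7] use two descriptions of criticality of order $q$. Their definition excludes feasible arcs along which the objective function's expansion starts with a negative term of degree at most $q$. Their algorithm instead monitors the largest feasible decrease $\phi_{f,j}^\Delta$ of the Taylor model of degree $j$ in a ball of radius $\Delta$, a measure on which later complexity theory is built [8, 9]. They prove that $\phi_{f,j}^\Delta=o(\Delta^j)$ for $j\le q$ implies the arc conditions. They do not address the converse, and they single out the computation of $\lim_{\Delta\to0}\phi_{f,j}^\Delta/\Delta^j$ as a remaining difficulty.

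The converse is classical at order two, where parabolic arcs give no-gap conditions under suitable regularity [3, 4, 5]. Without constraints, order three was settled by Anandkumar and Ge [1], and Gortler, Holmes-Cerfon and Theran [14] gave a fourth-derivative test extending ideas of Cushing [11]. Conditions of orders three and four were also studied by Dedieu [12], and necessary conditions of any order based on tangent sets by Penot [21] and Gorokhovik [13]. Characterizations valid at every order exist [16, 22], but they take lower limits over all nearby directions instead of using coefficients along arcs. That cusps can defeat high-order tests is known from rigidity theory [10].

We ask up to which order the two descriptions agree at a given point of a given set. The answer is summarized in Table 1.1, in which $n\ge3$ is the dimension of the feasible set.

| Feasible set at the point | Agreement up to order | Order of descent arcs in examples at the next order |
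|---|---|---|
| relative interior point | 5 | at least $6\cdot2^{n-1}$ |
| relative boundary point, constant rank (polyhedra, balls) | 4 | at least $6\cdot2^{n-3}$ |
| nondegenerate second-order cone or semidefinite constraints, nonpolyhedral tangent cone | 3 | at least $4\cdot2^{n/3}$ |
| strictly feasible smooth conic constraint | 2 | at least $3\cdot2^{n-3}$ |
| closed and convex | 1 | no such arc |

Table 1.1: Orders of agreement. The middle column is exact for every set in the first three rows, and is the worst case in the last two. The examples exist on every set in the first two rows, and on particular sets in the others.

Order five without constraints is a short step from the known fourth-order theory. The main contributions are order four under constant rank, order three for nondegenerate conic constraints, and the matching upper bounds, all of which appear to be new.

Section 2 fixes the definitions and collects three tools. Section 3 establishes the orders of agreement, and Section 4 derives their consequences for the criticality measure and for sufficient conditions. Section 5 shows that the orders are sharp, and Section 6 discusses what remains open.

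## 2 Preliminaries

### 2.1 Basic notations

We consider the problem
$$\min_{x\in\mathcal F}f(x),\tag{2.1}$$
where $\mathcal F$ is closed and convex and contains more than one point. The function $f$ is $q$ times continuously differentiable near the point $x_*\in\mathcal F$ of interest. We normalize so that $x_*=0$ and $f(0)=0$, and write $f_j(d)=\nabla^jf(0)[d]^j/j!$.

The tangent cone to a convex set $\mathcal C$ at $u$ is $\mathcal T_{\mathcal C}(u)$, and $\mathcal T_*=\mathcal T_{\mathcal F}(0)\supseteq\mathcal F$. Smooth means infinitely differentiable, and a *change of variables* is a smooth local diffeomorphism fixing the origin. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

### 2.2 Two notions of criticality

A *feasible arc of degree* $j\le q$ is a map, defined for small $\alpha>0$, of the form
$$x(\alpha)=\sum_{i=1}^j\alpha^is_i+o(\alpha^j)\in\mathcal F.\tag{2.2}$$
Along it,
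$$f(x(\alpha))=\sum_{i=1}^jc_i\alpha^i+o(\alpha^j),\tag{2.3}$$
where $c_i$ is the left-hand side of [7, (3.9)] at order $i$. It is a *descent arc of order* $j$ if $c_1=\dots=c_{j-1}=0>c_j$. The origin is *critical of order* $q$ if there is no descent arc of order at most $q$.

The remainder in (2.2) is allowed in [8], whereas [7] asks that the polynomial part $p(\alpha)$ be feasible. For convex sets the two conventions give the same critical points. Indeed, let $z$ be a relative interior point and $\delta>0$. The point $(1-\delta\alpha^j)x(\alpha)+\delta\alpha^jz$ is the centre of a feasible relative ball of radius proportional to $\alpha^j$. Hence $p(\alpha)+\delta\alpha^jz$ is feasible for small $\alpha$, and only $c_j$ has changed, by $\delta f_1(z)$.

The measure of [7] is
$$\phi_{f,j}^\Delta=-\min_{d\in\mathcal F,\ \|d\|\le\Delta}\ \sum_{i=1}^jf_i(d).\tag{2.4}$$
We also define
$$\mu_q=\liminf_{x\to0,\ x\in\mathcal F\setminus\{0\}}\frac{f(x)}{\|x\|^q}.\tag{2.5}$$
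Since $f$ and its Taylor polynomial of degree $q$ differ by $o(\Delta^q)$ on the ball of radius $\Delta$,
$$\limsup_{\Delta\to0}\frac{\phi_{f,q}^\Delta}{\Delta^q}=\max[0,-\mu_q].\tag{2.6}$$
Moreover, $\mu_q\ge0$ implies $\mu_j\ge0$ for $j<q$. The Taylor-model test of [7, Corollary 3.5] is therefore the single condition $\mu_q\ge0$, and it clearly implies criticality of order $q$.

We say that order $q$ is *exact* if, conversely, $\mu_q\ge0$ for every $f$ for which the origin is critical of order $q$. We denote by $\tau$ the supremum of the integers $q$ such that orders $1,\dots,q$ are all exact. This number depends only on $\mathcal F$ near $x_*$.

### 2.3 Three tools

**Lemma 2.1** *Let $g(z)=g_a(z)+g_b(z)+o(\|z\|^b)$, where $g_a$ and $g_b$ are forms of degrees $a<b$. Suppose that $z_k=\rho_k\hat z+o(\rho_k)$ with $\rho_k\downarrow0$, that $g_a(z_k)\ge0$, and that $g(z_k)\le-c\rho_k^b$ with $c>0$. Then $g_a(\hat z)=0$ and $g_b(\hat z)\le-c$.*

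**Proof.** For the first claim, divide by $\rho_k^a$ and take limits. For the second, discard $g_a(z_k)$ and divide by $\rho_k^b$. □

The next result is the standard elimination of nondegenerate variables.

**Lemma 2.2** *Let $F$ be a polynomial with $F(0)=0$, $\nabla F(0)=0$ and $H=\nabla^2F(0)\succeq0$. There is an analytic map $\eta(z)=O(\|z\|^2)$, from a neighbourhood of zero in $\ker H$ to $\operatorname{range}H$, such that $g(z)=F(z+\eta(z))$ is $O(\|z\|^3)$ and*
$$0\le F(z+y)-g(z)=O(\|y-\eta(z)\|^2)$$
*for small $z\in\ker H$ and $y\in\operatorname{range}H$. If $F$ is even, then $\eta$ is odd. Finally, if $v_k=\rho_k\hat v+o(\rho_k)$ with $\rho_k\downarrow 0$ and $F(v_k)\le0$, then $\hat v\in\ker H$.*

**Proof.** Near the origin, $F$ is strongly convex in $y$. Let $\eta(z)$ be the unique small solution of $\nabla_yF=0$, given by the implicit function theorem. The estimates follow by Taylor expansion, and oddness follows from uniqueness. The last claim results from dividing $F(v_k)\le0$ by $\rho_k^2$. □

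Hoffman's bound [15] implies that, for a polyhedral cone $\mathcal C$ and a linear map $A$, there is a constant $\kappa$ such that
$$\operatorname{dist}(y,\mathcal C\cap\ker A)\le\kappa\|Ay\|\quad\text{for all }y\in\mathcal C.\tag{2.7}$$
We also need a quadratic analogue. It belongs to the theory of Luo and Sturm [20], but has a short direct proof.

**Lemma 2.3** *Let the quadratic form $Q$ be nonnegative on a polyhedral cone $\mathcal C$, and let $\mathcal Z=\{z\in\mathcal C\mid Q(z)=0\}$. Then $\mathcal Z$ is a finite union of polyhedral cones, and $\operatorname{dist}(y,\mathcal Z)^2\le\kappa Q(y)$ on $\mathcal C$ for some $\kappa$.*

**Proof.** For each face $E$ of $\mathcal C$, the polyhedral cone $\mathcal Z_E=\{z\in E\mid\nabla Q(z)\perp E\}$ lies in $\mathcal Z$, because $2Q(z)=z^T\nabla Q(z)$.

Given $y\in\mathcal C$, let $y'$ minimize $Q(\cdot)+\|\cdot-y\|^2$ over $\mathcal C$, and let $E$ be the face containing $y'$ in its relative interior. Then $\|y'-y\|^2\le Q(y)$, and the projection of $\nabla Q(y')$ onto the span of $E$ has norm at most $2\|y'-y\|$. By (2.7), $\operatorname{dist}(y',\mathcal Z_E)=O(\|y'-y\|)$. Hence $\operatorname{dist}(y,\cup_E\mathcal Z_E)^2\le\kappa Q(y)$, which also shows that $\mathcal Z=\cup_E\mathcal Z_E$. □

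## 3 Orders at which arcs are exact

### 3.1 Realizing descent sequences

It is convenient to prove slightly more than exactness, and to allow nonconvex sets $\mathcal S\ni0$. A *descent sequence of order $q$ with direction $u\ne0$* is a sequence $x_k\in\mathcal S$ such that
$$x_k=r_ku+o(r_k)\quad\text{and}\quad f(x_k)\le-cr_k^q\tag{3.1}$$
for some $r_k\downarrow0$ and $c>0$. We say that $\mathcal S$ has *property $R_q$* if the following holds for every $f$ with no descent arc of order less than $q$: whenever (3.1) holds, there is a descent arc of order $q$ with $s_1=u$.

If $\mu_q<0$, a descent sequence exists by compactness of the unit sphere. Thus $R_q$ implies that order $q$ is exact. Three further observations will be used repeatedly.

1. In verifying $R_q$, we may replace $f$ by its Taylor polynomial of degree $q$, after decreasing $c$.
2. Property $R_q$ is invariant under changes of variables.
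3. A finite union of sets with property $R_q$ has this property, since some subsequence of $\{x_k\}$ lies in one of them.

Every closed convex cone has properties $R_1$ and $R_2$, with the ray $\alpha u$ as the arc. This is immediate for $q=1$. For $q=2$ it follows from Lemma 2.1, because $f_1\ge0$ on the cone.

### 3.2 Unconstrained problems

**Theorem 3.1** *A subspace has property $R_q$ for $q\le5$.*

**Proof.** Work within the subspace and let $3\le q\le5$. Criticality of order two gives $f_1=0$ and $H=\nabla^2f(0)\succeq0$. Apply Lemma 2.2 to $f$, and expand $g=g_3+g_4+g_5+\cdots$ in forms, setting $g_2=0$. For $z\in\ker H$, the arc $\alpha z+\eta(\alpha z)$ has coefficients $c_i=g_i(z)$.

If $q\ge4$, the absence of descent arcs of order three gives $g_3\ge0$, and hence $g_3=0$ since $g_3$ is odd. If $q=5$, we then also have $g_4\ge0$. In all three cases, $g=g_{q-1}+g_q+o(\|z\|^q)$ with $g_{q-1}\ge0$.

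By Lemma 2.2, $u\in\ker H$, and the projections $z_k$ of $x_k$ onto $\ker H$ satisfy $g(z_k)\le-cr_k^q$. Lemma 2.1 shows that $\alpha u+\eta(\alpha u)$ is the required arc. □

### 3.3 Polyhedral constraints

On a polyhedral cone, a nonnegative quadratic form may have a nonconvex zero set, and the preceding elimination is no longer available. Error bounds take its place.

**Theorem 3.2** *A polyhedral cone $\mathcal K$ has property $R_q$ for $q\le4$.*

**Proof.** Let $q\in\{3,4\}$ and $f=f_1+\dots+f_q$. We have $f_1\ge0$ on $\mathcal K$. Let $\mathcal C=\mathcal K\cap\ker f_1$, and let $x_k'$ be the projection of $x_k$ onto $\mathcal C$. By (2.7) and (3.1),
$$\|x_k-x_k'\|\le\kappa f_1(x_k)=O(r_k^2).$$
Hence $f(x_k)-f(x_k')=f_1(x_k)+O(r_k)\|x_k-x_k'\|\ge0$ for large $k$, and we may assume that $x_k\in\mathcal C$.

Considering rays shows that $f_2\ge0$ on $\mathcal C$. If $q=3$, Lemma 2.1 now implies that $\alpha u$ is the required arc.

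Let $q=4$. Then rays also show that $f_3\ge0$ at the zeros of $f_2$ in $\mathcal C$. Write $x_k=r_k(u+y_k)$, so that $y_k\in\mathcal T_{\mathcal C}(u)$ and $y_k\to0$. After decreasing $c$, we have
$$f_2(u+y_k)+r_kf_3(u+y_k)+r_k^2f_4(u)\le-cr_k^2.\tag{3.2}$$
This gives $f_2(u)=0$ and $f_3(u)\le0$, and therefore $f_3(u)=0$.

As $u$ minimizes $f_2$ on $\mathcal C$, the linear form $b(y)=\nabla f_2(u)^Ty$ is nonnegative on $\mathcal T_{\mathcal C}(u)$. Put $\mathcal D=\mathcal T_{\mathcal C}(u)\cap\ker b$. The gradient of the left-hand side of (3.2) with respect to $y_k$ is $\nabla f_2(u)+o(1)$. By (2.7) again, projecting $y_k$ onto $\mathcal D$ does not increase that left-hand side for large $k$. We thus assume that $y_k\in\mathcal D$.

For small $y\in\mathcal D$, we have $u+y\in\mathcal C$ and $f_2(u+y)=f_2(y)$. It follows that $f_2\ge0$ on $\mathcal D$, and that $f_3(u+y)\ge0$ for small $y$ in $\mathcal Z=\{y\in\mathcal D\mid f_2(y)=0\}$. In particular, $\ell(y)=\nabla f_3(u)^Ty$ is nonnegative on $\mathcal Z$. Define
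$$\mathcal Z_0=\mathcal Z\cap\ker\ell\quad\text{and}\quad\psi(w)=f_2(w)+\ell(w).$$

We claim that there are constants $\kappa$ and $\kappa'$ such that
$$\operatorname{dist}(w,\mathcal Z_0)\le\kappa\psi(w)+\kappa'\quad\text{for all }w\in\mathcal D.\tag{3.3}$$
Let $z$ be a point of $\mathcal Z$ nearest to $w$, and let $d=\|w-z\|$. Lemma 2.3, together with (2.7) on each polyhedral piece of $\mathcal Z$, provides a $\kappa$ such that $d^2\le\kappa f_2(w)$ and $\operatorname{dist}(z,\mathcal Z_0)\le\kappa\ell(z)$. Thus
$$\operatorname{dist}(w,\mathcal Z_0)\le\kappa\ell(w)+(1+\kappa\|\ell\|)d\le\kappa\ell(w)+d^2+\tfrac14(1+\kappa\|\ell\|)^2,$$
and (3.3) follows.

The function $e(y)=f_3(u+y)-\ell(y)$ has zero gradient at the origin and is nonnegative at small points of $\mathcal Z_0$. Comparing $y_k$ with a nearest point of $\mathcal Z_0$ gives
$$e(y_k)\ge-\varepsilon_k\operatorname{dist}(y_k,\mathcal Z_0),\qquad\varepsilon_k\downarrow0.$$
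Now put $w_k=y_k/r_k$, a sequence which need not be bounded. Dividing (3.2) by $r_k^2$ and using (3.3), we obtain
$$(1-\kappa\varepsilon_k)\psi(w_k)\le-c-f_4(u)+\kappa'\varepsilon_k.$$
Hence $\psi(w)+f_4(u)<0$ for $w=w_k$ and some large $k$. The parabola $\alpha u+\alpha^2w$ lies in $\mathcal C$ for small $\alpha$, and
$$f(\alpha u+\alpha^2w)=\alpha^4[\psi(w)+f_4(u)]+O(\alpha^5).\qquad\square$$

### 3.4 Second-order cone and semidefinite constraints

We call a closed convex cone $\mathcal K$ *quadratic* if it is the image of a homogeneous quadratic map $\Psi$ and, for some $\kappa$, every $d\in\mathcal K$ has a preimage $v$ with $\|v\|^2\le\kappa\|d\|$. The following cones are quadratic, as are their products:

- polyhedral cones, with $\Psi(v)=\sum v_i^2a_i$ for generators $a_i$ (the bound follows from Carathéodory's theorem);
- second-order cones, with $\Psi(a,b)=(a^2+\|b\|^2,2ab)$;
- semidefinite cones, with $\Psi(V)=VV^T$.

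Such parametrizations are familiar from factorization methods [6]. What matters here is that they make the objective function even.

**Theorem 3.3** *A quadratic cone has property $R_q$ for $q\le3$.*

**Proof.** Only $q=3$ remains. Write $x_k=\Psi(v_k)$ with $\|v_k\|^2=O(r_k)$. Along a subsequence, $v_k=\sqrt{r_k}(\hat v+o(1))$, where $\Psi(\hat v)=u$.

The polynomial $F=f\circ\Psi$ is even, and its quadratic part $f_1\circ\Psi$ is nonnegative. Lemma 2.2 applies, and gives $\hat v\in\ker H$, an odd map $\eta$ and an even function $g=g_4+g_6+O(\|z\|^8)$. For $z\in\ker H$, consider
$$x_z(\alpha)=\Psi\big(\sqrt\alpha\,z+\eta(\sqrt\alpha\,z)\big).$$
This is an even analytic function of $\sqrt\alpha$, and thus an analytic function of $\alpha$. It is a feasible arc with $s_1=\Psi(z)$, along which
$$f(x_z(\alpha))=\alpha^2g_4(z)+\alpha^3g_6(z)+O(\alpha^4).$$
Since there is no descent arc of order two, $g_4\ge0$. Apply Lemma 2.1 with $\rho_k=\sqrt{r_k}$ to the projections of $v_k$ onto $\ker H$. We obtain $g_4(\hat v)=0>g_6(\hat v)$, so $x_{\hat v}$ is the required arc. □

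### 3.5 General constraints

We now turn to curved sets, for which we consider three alternative assumptions.

**AS.1** Near the origin, $\mathcal F=\{x\mid\sigma_i(x)\ge0,\ i=1,\dots,m\}$, where the $\sigma_i$ are smooth, $\sigma_i(0)=0$, and the gradients of every subfamily have constant rank.

**AS.2** Near the origin, a change of variables maps $\mathcal F$ onto a quadratic cone.

**AS.3** Near the origin, $\mathcal F=\{x\mid G(x)\in\mathcal K\}$, where $G$ is smooth, $G(0)=0$, $\mathcal K$ is a closed convex cone, and $G'(0)z\in\operatorname{int}\mathcal K$ for some $z$.

AS.1 is Janin's constant-rank condition [17], with equations written as pairs of inequalities. It covers all polyhedra and all constraints with linearly independent active gradients. AS.2 holds for smooth second-order cone and semidefinite constraints under the usual nondegeneracy condition [5, Sections 3.4.4 and 4.6.1]. AS.3 holds for finitely many smooth convex inequalities with a Slater point and, on taking a Schur complement, for strictly feasible linear matrix inequalities.

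**Lemma 3.4** *Under AS.1, $\mathcal F$ is, near the origin, a finite union of images of polyhedral cones under changes of variables.*

**Proof.** The sets on which the $\sigma_i$ are nonnegative and ordered in a prescribed way cover $\mathcal F$. Consider one of them, say $\mathcal F'=\{0\le\sigma_1\le\dots\le\sigma_m\}$. Scan the indices in increasing order, selecting $\sigma_i$ when $\nabla\sigma_i(0)$ is not in the span of its predecessors. Call the selected functions $t_1,\dots,t_p$, and complete them to a local coordinate system.

Let $\sigma_j$ be unselected, and let $t_1,\dots,t_l$ be the functions selected before it, where $l=l(j)$. By constant rank, $\sigma_j$ is a smooth function of $t_1,\dots,t_l$ alone. If $l=0$, it vanishes identically and can be ignored. Otherwise, let $\lambda_j(t)$ be its linear part. Wherever $0\le t_1\le\dots\le t_p$, we have $\sigma_j=\lambda_j(t)+O(t_l^2)$, and $\sigma_j\ge t_l$ on $\mathcal F'$.

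In the new coordinates, the polyhedral cone
$$\mathcal P=\{0\le t_1\le\dots\le t_p,\ \ \lambda_j(t)\ge\tfrac12t_{l(j)}\text{ for all such }j\}$$
therefore satisfies $\mathcal F'\subseteq\mathcal P\subseteq\mathcal F$ near the origin. □

**Theorem 3.5** *The set $\mathcal F$ has property $R_q$, and order $q$ is exact, in each of the following cases:*

(i) *$q\le5$ and the origin is in the relative interior of $\mathcal F$;*

(ii) *$q\le4$ and AS.1 holds;*

(iii) *$q\le3$ and AS.2 holds;*

(iv) *$q\le2$ and AS.3 holds;*

(v) *$q=1$.*

**Proof.** Cases (i)–(iii) follow from Theorems 3.1–3.3, Lemma 3.4 and the observations in Section 3.1. In case (v), $u\in\mathcal T_*$, and the projection of $\alpha u$ onto $\mathcal F$ is an arc $\alpha u+o(\alpha)$.

Case (iv) is essentially known [4, 5], but we give the short argument. Write $G'$ and $G''$ for the derivatives at the origin. For a large fixed $M$, Taylor's theorem gives
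$$d+M\|d\|^2z\in\mathcal F\quad\text{for all small }d\text{ with }G'd\in\mathcal K.\tag{3.4}$$
The direction $u$ of a descent sequence satisfies $a=G'u\in\mathcal K$, so there is a feasible arc with $s_1=u$. This proves $R_1$ and shows that $f_1(u)=0$ when $q=2$.

In the latter case, write $x_k=r_ku+r_k^2w_k$, where $r_kw_k\to0$. Then
$$f_1(w_k)+f_2(u)\le-c+o(1),\qquad a+r_k\big(G'w_k+\tfrac12G''[u]^2+o(1)\big)\in\mathcal K.$$
Fix a small $\delta>0$ and then a large $k$, and put $w=w_k+\delta z$ and $b=G'w+\frac12G''[u]^2$. We have $f_1(w)+f_2(u)<0$ and $a+r_kb\in\operatorname{int}\mathcal K$. By convexity, $a+\alpha b+o(\alpha)\in\mathcal K$ for small $\alpha>0$. Thus $\alpha u+\alpha^2w$ is a feasible descent arc of order two. □

Note that the proofs of (ii)–(iv) do not use the convexity of $\mathcal F$.

## 4 The criticality measure and no-gap conditions

Because property $R_q$ prescribes the direction of the arc, it also determines the value of the limit in (2.6). With the convention $\inf\emptyset=+\infty$, define
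$$\gamma_q=\inf\{c_q\mid x(\alpha)\text{ is a feasible arc of degree }q,\ \|s_1\|=1,\ c_1=\dots=c_{q-1}=0\}.\tag{4.1}$$

**Theorem 4.1** *Suppose that one of the cases of Theorem 3.5 applies and that the origin is critical of order $q-1$. Then $\mu_q=\gamma_q$ and*
$$\lim_{\Delta\to0}\frac{\phi_{f,q}^\Delta}{\Delta^q}=\max[0,-\gamma_q].\tag{4.2}$$
*In particular, $\gamma_q\ge0$ at a local minimizer. Moreover, $\gamma_q>0$ if and only if $f(x)\ge\kappa\|x\|^q$ for some $\kappa>0$ and all small $x\in\mathcal F$.*

**Proof.** Clearly $\mu_q\le\gamma_q$. If $\mu_q<\lambda$, then for some unit vector $u$ the function $f(x)-\lambda(u^Tx)^q$ has a descent sequence of order $q$ with direction $u$. Along every arc, this function has the same coefficients $c_1,\dots,c_{q-1}$ as $f$. Property $R_q$ provides an arc with $s_1=u$ which is admissible in (4.1) and has $c_q<\lambda$. Hence $\gamma_q\le\mu_q$.

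The upper bound in (4.2) is (2.6). For the lower bound, evaluate an arc admissible in (4.1) at $\alpha=(1-\delta)\Delta$, and let $\Delta$ and then $\delta$ tend to zero. The last two statements follow from (2.5). □

In the first two cases of Table 1.1, the proofs identify which arcs matter when the constraints are linear or absent.

**Corollary 4.2**

(i) *Let $\mathcal F$ be a polyhedron and $\mathcal C=\mathcal T_*\cap\ker f_1$. The origin is critical of order three if and only if $f_1\ge0$ on $\mathcal T_*$, $f_2\ge0$ on $\mathcal C$, and $f_3\ge0$ at the zeros of $f_2$ in $\mathcal C$. In that case,*
$$\gamma_4=\inf\ [f_2(w)+\nabla f_3(u)^Tw+f_4(u)],$$
*where $u$ ranges over the unit vectors of $\mathcal C$ with $f_2(u)=f_3(u)=0$, and $w$ over the vectors of $\mathcal T_{\mathcal C}(u)$ with $\nabla f_2(u)^Tw=0$.*

(ii) *Let $\mathcal F=\mathbb R^n$, let the origin be critical of order three, and let $H=\nabla^2f(0)$, with pseudo-inverse $H^+$. For $u\in\ker H$, put $s=-H^+\nabla f_3(u)$ and*
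$$g_4(u)=f_4(u)-f_2(s),\qquad g_5(u)=f_5(u)+\nabla f_4(u)^Ts+\tfrac12s^T\nabla^2f_3(u)s.$$
*Then $\gamma_4$ is the infimum of $g_4$ on the unit sphere of $\ker H$. If $\gamma_4\ge0$, then $\gamma_5$ is the infimum of $g_5$ over the zeros of $g_4$ on that sphere.*

**Proof.** The proof of Theorem 3.2 produces only rays for $q\le3$, and only the stated parabolas for $q=4$. Using these in the proof of Theorem 4.1 gives (i).

For (ii), the arc $\alpha u+\eta(\alpha u)$ in the proof of Theorem 3.1 differs from $\alpha u+\alpha^2s$ by a vector of size $O(\alpha^3)$ in $\operatorname{range}H$. By Lemma 2.2, the values of $f$ along the two arcs differ by $O(\alpha^6)$. The coefficients of $\alpha^4$ and $\alpha^5$ along the parabola are $g_4(u)$ and $g_5(u)$. □

The ray conditions [7, (3.16)] for polyhedra are thus exact up to order three, and at order four one quadratic program for each direction $u$ completes them. For Peano's function $x_2^2-\kappa_1x_1^2x_2+\kappa_2x_1^4$, we find $\gamma_4=\kappa_2-\frac14\kappa_1^2$. Strict minimality is certified when this is positive, a case which the sufficient condition of [7, Theorem 3.3] does not cover.

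## 5 Sharpness

### 5.1 Chains of square roots

The obstruction in all our examples is that the coordinates of an arc vanish to integer orders, while descent requires fractional ones. We amplify this by repeated square roots, a device familiar from lower bounds on Łojasiewicz exponents (see [19], for instance). In this section $x$, $y_i$ and $z$ denote scalars, and
$$h_i=y_i^2-xy_{i-1}\qquad(i=1,\dots,m).$$

**Lemma 5.1** *Let $m\ge0$, and let each of $x,y_0,\dots,y_m$ be a polynomial in $\alpha$ without constant term, plus $o(\alpha^j)$. Suppose that, for some $\theta<1$ and as $\alpha\downarrow0$,*
$$\alpha^j=O(x^2),\quad x^2=O(y_0),\quad y_0=o(x),\quad|h_i|\le\theta|xy_0|\ \ (i=1,\dots,m).\tag{5.1}$$
*Then $x=O(\alpha^{2^m})$ and $y_0=O(\alpha^{2^{m+1}})$.*

**Proof.** If $|y_{i-1}|\ge|y_0|$, then (5.1) gives $y_i^2\asymp|xy_{i-1}|$. By induction, $|y_i/x|\asymp|y_0/x|^{2^{-i}}$ and $|y_i|\ge|y_0|$ for small $\alpha$.

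Each of the functions is therefore bounded below in absolute value by a multiple of $\alpha^j$. Its polynomial part is then nonzero, and it vanishes to an integer order. Let $|x|\asymp\alpha^a$ and $|y_0|\asymp\alpha^b$, so that $a<b\le2a$. The order of $y_m$ is $a+(b-a)/2^m$, and hence $a\ge b-a\ge2^m$. □

### 5.2 Upper bounds from the tangent cone

We shall use the condition
$$\operatorname{dist}(d,\mathcal F)=O(\|d\|^2)\quad\text{as }d\to0\text{ in }\mathcal T_*.\tag{5.2}$$

**Theorem 5.2** *Let $n$ be the dimension of $\mathcal F$.*

(i) *If $n\ge2$, some polynomial has $\mu_6<0$ and no descent arc of order less than $6\cdot2^{n-1}$.*

(ii) *If $n\ge3$, (5.2) holds, and $\mathcal T_*$ is polyhedral but not a subspace, some polynomial has $\mu_5<0$ and no descent arc of order less than $6\cdot2^{n-3}$.*

(iii) *If (5.2) holds and $\mathcal T_*$ is semialgebraic but not polyhedral, some cubic polynomial has $\mu_4<0$ and no descent arc of order less than five.*

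**Proof.** We work in the span of $\mathcal F$.

(i) Let $m=n-1$, and choose linear coordinates $(x,y_1,\dots,y_m)$ in which $(1,0,\dots,0)$ is interior to $\mathcal F$. With $y_0=x^2$, define
$$f=\sum_{i=1}^mh_i^2-\tfrac14x^6.$$
The curve $x=r$, $y_i=r^{1+2^{-i}}$ is feasible for small $r>0$, and $f=-\frac14r^6$ along it. Thus $\mu_6<0$.

Along a descent arc of order $j$, we have $|h_i|\le\frac12|xy_0|$ and $\alpha^j\asymp|f|\le x^6$. Lemma 5.1 gives $j\ge6\cdot2^m$.

(ii) Let $m=n-3$. Choose coordinates $(x,y_0,\dots,y_m,z)$ such that $z\ge0$ defines a facet of $\mathcal T_*$ and $(1,0,\dots,0)$ is in the relative interior of that facet. Define
$$f=z^3-x^2y_0z+y_0^4+x^6+\sum_{i=1}^mh_i^2.$$
The curve $x=r$, $y_i=r^{1+2^{-i}/4}$, $z=2r^{7/4}$ lies in $\mathcal T_*$ for small $r$. By (5.2), it can be made feasible by a perturbation of size $O(r^2)$. Then $h_i=O(r^3)$ and $f=-r^5+o(r^5)$, so $\mu_5<0$.

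At a feasible point with $f<0$, we must have $x\ne0$ and $y_0>0$. Since $Az-z^3\le\frac12A^{3/2}$ for $A,z\ge0$,
$$|f|+y_0^4+x^6+\sum_{i=1}^mh_i^2\le\tfrac12|x|^3y_0^{3/2}.$$
It follows that $x^2\le y_0\le|x|^{6/5}$, and then that $h_i^2\le\frac12x^2y_0^2$. Along a descent arc of order $j$, we also have $\alpha^j=O(|x|^3y_0^{3/2})$. Lemma 5.1 gives $j\ge3\cdot2^m+\frac32\cdot2^{m+1}=6\cdot2^m$.

(iii) Write $\mathcal T_*$ as the sum of its lineality space $L$ and a pointed cone $\mathcal T_0$. Choose a linear form $x$ that vanishes on $L$ and is positive on $\mathcal T_0\setminus\{0\}$. The compact convex set $B_0=\mathcal T_0\cap\{x=1\}$ is not a polytope.

A theorem of Klee [18] states that a compact convex set is a polytope if all its two-dimensional projections are polygons. There are thus linear forms $y$ and $z$, vanishing on $L$, such that $B=(y,z)(B_0)$ is not a polygon. Since $B$ is semialgebraic, its boundary consists of finitely many analytic arcs, and so has a point of nonzero curvature. After replacing $y$ and $z$ by suitable combinations of $x$, $y$ and $z$, we may assume that
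$$B\cap\{z\le0\}=\{0\}\quad\text{and}\quad(t,t^2)\in B\ \text{ for small }t.$$

The cone $\mathcal T_*$ then contains points of norm $O(r)$ at which $(x,y,z)=(r,r^{3/2},r^2)$. By (5.2), there are feasible points of norm $O(r)$ at which these three values differ by at most $\kappa r^2$. Take
$$f=z^2-Mxy^2,\qquad M=(1+\kappa)^2+1.$$
At those feasible points $f\le-r^4+o(r^4)$, so $\mu_4<0$.

Along a descent arc of order $j$, we have $x>0$ and $(y/x,z/x)\in B$. Hence $z^2\le Mxy^2=O(x^3)$, and $z/x\to0$. By compactness of $B$, also $y/x\to0$. Now $|f|\le Mxy^2=O(\alpha^3)$, so $j\ge3$, and $y=o(\alpha)$ then forces $y=O(\alpha^2)$. Thus $|f|=O(\alpha^5)$ and $j\ge5$. □

We can now state the classification. Let $\nu=5$ if $\mathcal T_*$ is a subspace, $\nu=4$ if it is any other polyhedral cone, and $\nu=3$ otherwise.

**Theorem 5.3** *Suppose that $\mathcal F$ has dimension at least three. Then $1\le\tau\le5$. If AS.3 holds with a semialgebraic cone $\mathcal K$, then $2\le\tau\le\nu$. If AS.1 or AS.2 holds, then*
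$$\tau=\nu.$$

**Proof.** We first check that, in each of the three cases, $\mathcal T_*$ is semialgebraic and (5.2) holds. Under AS.3, (3.4) shows both that $\mathcal T_*=\{d\mid G'(0)d\in\mathcal K\}$ and that (5.2) holds. Under AS.1 or AS.2, $\mathcal F$ is locally a finite union of sets $\Theta_i(\mathcal K_i)$, where the $\Theta_i$ are changes of variables and the $\mathcal K_i$ are semialgebraic closed convex cones. Then $\mathcal T_*=\cup_i\Theta_i'(0)\mathcal K_i$, and (5.2) follows from Taylor's theorem. All the upper bounds now result from Theorem 5.2.

The lower bounds result from Theorem 3.5 and three remarks. If $\mathcal T_*$ is a subspace, the origin is a relative interior point. Under AS.1, $\mathcal T_*$ is a convex finite union of polyhedral cones, and so is polyhedral. Under AS.2, a polyhedral $\mathcal T_*$ means that the quadratic cone is polyhedral, in which case AS.1 holds. □

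For the cone of positive semidefinite matrices of size at least two, for example, $\tau=5$ at nonsingular matrices, $\tau=4$ at matrices of nullity one, and $\tau=3$ at all others. Theorems 3.2 and 5.2(iii) also combine to characterize polyhedrality.

**Corollary 5.4** *A semialgebraic closed convex cone has $\tau\ge4$ at the origin if and only if it is polyhedral.*

### 5.3 The remaining examples

It remains to show that the values one and two occur, and to justify the last column of Table 1.1.

**Theorem 5.5** *Let $m\ge1$.*

(i) *On the product of $m$ cones of positive semidefinite $2\times2$ matrices, some polynomial has $\mu_4<0$ and no descent arc of order less than $4\cdot2^m$.*

(ii) *On some subset of $\mathbb R^{m+3}$ defined by convex quadratic inequalities with a Slater point, some polynomial has $\mu_3<0$ and no descent arc of order less than $3\cdot2^m$. For this set, $\tau=2$.*

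(iii) *On some closed convex subset of $\mathbb R^3$, some quadratic has $\mu_2<0$ and no descent arc of any order. For this set, $\tau=1$.*

**Proof.** (i) Write the matrices as $\begin{pmatrix}x_i&y_i\\y_i&z_i\end{pmatrix}$, put $x=x_1$ and $y_0=x^2$, and let
$$f=\sum_{i=1}^m\big[(x_iz_i-y_i^2)+(x_i-x)^2+(z_i-y_{i-1})^2\big]-\tfrac1{16}x^4.$$
The feasible curve $x_i=r$, $y_i=r^{1+2^{-i}}$, $z_i=y_{i-1}$ gives $f=-r^4/16$.

Along a descent arc, each of the nonnegative terms in the sum is below $x^4/16$. Since $y_i^2\le x_iz_i$ and $z_i=y_{i-1}+O(x^2)$, induction shows that $y_i$ and $z_i$ are $o(x)$. Therefore
$$|h_i|\le\tfrac1{16}x^4+|x_i-x|z_i+x|z_i-y_{i-1}|\le\tfrac14x^3+o(x^3).$$
As $|f|\le x^4$, Lemma 5.1 gives the bound.

(ii) Let $v=(x,y_0,\dots,y_m)$ and $h_0=y_0-x^2$, and define
$$\mathcal F=\{(v,z)\mid z\ge\|v\|^2\pm h_i,\ i=0,\dots,m\},\qquad f=z-\|v\|^2-\tfrac14x^3.$$
The functions $\|v\|^2\pm h_i$ are convex, and $(0,1)$ is a Slater point. The feasible curve $x=r$, $y_i=r^{1+2^{-i}}$, $z=\|v\|^2$ gives $f=-r^3/4$.

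On $\mathcal F$ we have $f\ge\max_i|h_i|-\frac14x^3$. Along a descent arc, $|f|$ and all the $|h_i|$ are thus at most $\frac14x^3$, and Lemma 5.1 gives the bound.

(iii) Let $\mathcal F=\{(x,y,z)\mid y\ge|x|^{\sqrt2},\ z\ge|y|^{\sqrt2}\}$ and $f=z-2x^2$. Along the feasible curve $(r,r^{\sqrt2},r^2)$, we have $f=-r^2$.

At a feasible point with $f<0$, we have $|f|\le x^2$ and $|x|^{\sqrt2}\le y\le2|x|^{\sqrt2}$. Along a descent arc of order $j$, $x$ would vanish to an integer order $a\le j/2$. Then $y$ would vanish to order $\sqrt2a\le j$, which would also have to be an integer. This is impossible.

The values of $\tau$ in (ii) and (iii) follow from Theorem 3.5. □

The quadratic structure in Theorem 3.3 cannot be replaced by semialgebraicity. On the cone $x\ge(y^4+z^4)^{1/4}$, consider $f=x-z-y^2$. Boundary points with $x=r$, $y=r^{3/2}$ and $z>0$ give $f=-\frac34r^3+o(r^3)$, so $\mu_3<0$. On the other hand, $y^4\le4x^3(x-z)$ on the cone, so $f<0$ implies $|f|\le y^2\le4x^3$. Along a descent arc, this forces $y=O(\alpha^2)$ and an order of at least four. Hence $\tau=2$ for this cone.

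## 6 Discussion

For sets of dimension at least three with constant-rank or nondegenerate conic constraints, the tangent cone alone decides up to which order the arc conditions of [7] agree with the Taylor-model test. Up to that order, the limiting measure is given by (4.2), and every critical point of order $q$ passes the stopping test $\phi_{f,j}^\Delta\le\epsilon\Delta^j$ ($j\le q$) once $\Delta$ is small enough. One order later, there are critical points which fail this test for some fixed $\epsilon$ and all small $\Delta$. A single active bound already lowers the threshold from five to four, and a second-order cone constraint at its apex lowers it to three.

These results concern what the conditions detect, and say nothing about the cost of checking them. The exponential orders of Section 5 are lower bounds only. Singly exponential upper bounds on the complexity of curves entering a semialgebraic set are given by Basu and Roy [2].

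Three questions remain. Theorem 5.3 does not determine $\tau$ for planar sets. Under strict feasibility alone, it leaves a range between two and $\nu$, and Theorem 5.5(ii) shows that the tangent cone no longer determines $\tau$. Finally, it would be interesting to characterize the semialgebraic cones for which order three is exact, a class which contains the quadratic cones but not the cone of the $\ell_4$ norm.
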